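# A Short Proof of Manifold Identification for Regularized Dual Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonsmooth regularizers are used in stochastic learning to place the solution on a low-dimensional manifold, such as the set of vectors with a given sparsity pattern. Lee and Wright proved that the $j$th iterate of regularized dual averaging lies on this manifold with probability $1-O(j^{-1/4})$, for $j$ in a subsequence of density one. We give a short, self-contained proof of their theorem. It bounds the indicator of failure by objective gaps and averaged noise, and then takes one expectation. Under the same assumptions, it yields a failure probability of $O(j^{-1/2}\ln j)$ along the whole sequence.

**Keywords:** dual averaging, partial smoothness, manifold identification, last iterate.

## 1. Introduction

A stochastic method can come very close to the solution of a regularized problem without sharing its structure, since one noisy gradient may be enough to move a component away from zero. The regularized dual averaging (RDA) method of Xiao (2010), which builds on Nesterov (2009), damps this noise by averaging all past gradients. Lee and Wright (2011) showed that its iterates do acquire the structure of the solution, with high probability. We derive their theorem from two elementary lemmas, both proved in full.

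### 1.1 The Problem and the Algorithm

The problem is

$$\min_{w\in\mathbb R^n}\ \phi(w):=f(w)+\Psi(w),\qquad f(w):=\mathbb E_\xi F(w;\xi).$$

Here $\Psi$ is closed, proper and convex, with closed domain. On an open set $\mathcal O\supset\operatorname{dom}\Psi$, each $F(\cdot;\xi)$ is smooth and convex, and $f$ is finite. We fix a minimizer $w^*$.

RDA uses a convex *prox-function* $h$ that is strongly convex with modulus 1 on $\operatorname{dom}\Psi$. The starting point $w_1$ minimizes both $h$ and $\Psi$, and we normalize $h(w_1)=\Psi(w_1)=0$. Given i.i.d. samples $\xi_1,\xi_2,\dots$, the method sets

$$g_t=\nabla F(w_t;\xi_t),\qquad \bar g_t=\frac1t\sum_{j=1}^t g_j,\qquad w_{t+1}=\arg\min_w\Big\{\langle\bar g_t,w\rangle+\Psi(w)+\frac{\beta_t}{t}h(w)\Big\}. \tag{1}$$

Unless stated otherwise, $\beta_t=\gamma\sqrt t$ for a constant $\gamma>0$.

### 1.2 The Identification Theorem

Let $\mathcal M$ be the optimal manifold. The main result of Lee and Wright (2011, Theorem 16) is that, under the assumptions of Section 2.1,

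$$\mathbb P(w_j\in\mathcal M)\ge 1-(\zeta_1+\zeta_2)\,j^{-1/4}\quad\text{for all sufficiently large } j\in\mathcal S. \tag{2}$$

Here $\zeta_1,\zeta_2$ are specific positive constants, and $\mathcal S$ is a set of indices at which certain moments of $\|w_j-w^*\|$ are small. (Numbering and comparisons refer to the 2011 manuscript.)

Their proof first extends quadratic growth from $\mathcal M$ to a neighborhood of $w^*$. It combines this with Xiao's regret bound to estimate moments of the iterates, both near $w^*$ and far from it. It then estimates the mean and covariance of $\bar g_t$, passes to $\mathcal S$, and applies a theorem of Hare and Lewis (2004).

Our starting point is that identification requires errors to fall below a *fixed* threshold, so no rate for $\|w_j-w^*\|$ is needed. It is enough to know that

$$\|w-w^*\|\le\epsilon+K\,[\phi(w)-\phi(w^*)]$$

for one small $\epsilon$, and this follows from compactness. The quadratic growth theorem, the moment estimates, the covariance calculation and the set $\mathcal S$ all drop out. The rate also improves, because we never take the square root of an objective gap. Only textbook facts of calculus, convex analysis and probability are used without proof.

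### 1.3 Related Approaches

We retain from Lee and Wright the idea of reading a small subgradient of $\phi$ off the subproblem in (1). Lemma 1(a) is their Theorem 15, which they deduce from Hare and Lewis (2004, Theorem 5.3). We prove it directly, by a nearest-point argument of a kind familiar in the study of identifiable sets; see Drusvyatskiy and Lewis (2014) and Lewis and Tian (2022). The uniqueness step in Lemma 1(b) is a convex instance of Corollary 2.8 of the latter paper.

Lemma 2 starts from the standard one-step estimate for dual averaging (Nesterov, 2009; Xiao, 2010). The device of comparing with a past iterate, and the resulting recursion on averages, come from the analysis of stochastic gradient descent by Zhang (2004) and Shamir and Zhang (2013, Theorem 2). Orabona (2020) and Liu and Zhou (2024) give last-iterate bounds for unbounded domains and composite objectives. We adapt the device to RDA by absorbing the increments of the prox-term into the objective. The martingale estimate (7) is standard.

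Later identification results concern other settings. Duchi and Ruan (2021) prove almost sure identification of active constraints for a differently weighted method. Huang and Lee (2022) treat a momentum variant, conditionally on convergence of the iterates. Sun et al. (2019) and Dai et al. (2023) give support identification bounds for RDA under strong convexity. None of these results contains (2).

### 1.4 Notation

The norm is Euclidean, $\operatorname{ri}$ denotes relative interior, and $I_{(A)}$ is the indicator of an event $A$. We write $\xi_{[t]}=(\xi_1,\dots,\xi_t)$, so that $w_t$ is a function of $\xi_{[t-1]}$. Finally,

$$\Delta(w):=\phi(w)-\phi(w^*),\qquad d_j:=\|w_j-w^*\|.$$

## 2. Assumptions and a Basic Lemma

We recall the hypotheses of Lee and Wright, and then prove the two facts about $\phi$ that we need.

### 2.1 Assumptions

The following assumptions are in force throughout.

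**Assumption 1 (Gradients)** *On $\mathcal O$ we have $\nabla f=\mathbb E_\xi\nabla F(\cdot;\xi)$, and each $\nabla F(\cdot;\xi)$ is $L$-Lipschitz and bounded in norm by $G$.*

Hence $\nabla f$ is $L$-Lipschitz, $f$ is $G$-Lipschitz on $\operatorname{dom}\Psi$, and $\partial\phi=\nabla f+\partial\Psi$.

**Assumption 2 (Solution)** *The function $\phi$ is partly smooth at $w^*$ relative to $\mathcal M$, and $0\in\operatorname{ri}\partial\phi(w^*)$. For some $c_{\mathcal M},r_{\mathcal M}>0$, we have $\Delta(w)\ge c_{\mathcal M}\|w-w^*\|^2$ at all $w\in\mathcal M$ within distance $r_{\mathcal M}$ of $w^*$.*

We use only three parts of the definition of partial smoothness (Lewis, 2003).

- *Manifold.* Near $w^*\in\mathcal M$, the set $\mathcal M$ is the zero set of a $\mathcal C^2$ map $H$, and $\nabla H(w^*)$ has full column rank. The range of $\nabla H(w^*)$ is the normal space $N$.
- *Sharpness.* The affine span of $\partial\phi(w^*)$ is a translate of $N$. As it contains $0$, it equals $N$.
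- *Sub-continuity.* If $p_k\to w^*$ in $\mathcal M$, then every element of $\partial\phi(w^*)$ is a limit of vectors $z_k\in\partial\phi(p_k)$.

**Assumption 3 (Prox-Function)** *For some $D,\eta>0$, we have $h(w^*)\le D^2$, and $\|b\|\le\eta\|w_j-w_1\|$ for all $j\ge1$ and $b\in\partial h(w_j)$.*

### 2.2 Behavior of the Objective Near the Solution

**Lemma 1 (Threshold and Error Bound)**

*(a) There is $\bar\epsilon>0$ such that $\max(\|w-w^*\|,\|v\|)\ge\bar\epsilon$ whenever $w\notin\mathcal M$ and $v\in\partial\phi(w)$.*

*(b) For each $\epsilon>0$ there is $K>0$ such that $\|w-w^*\|\le\epsilon+K\Delta(w)$ for all $w$.*

**Proof** (a) Otherwise there are points $x_k\notin\mathcal M$ and subgradients $v_k\in\partial\phi(x_k)$ with $x_k\to w^*$ and $v_k\to0$. Since $\mathcal M$ is closed near $w^*$, for large $k$ it contains a point $p_k$ nearest to $x_k$, and $p_k\to w^*$. By the Lagrange multiplier rule, the unit vector $u_k:=(x_k-p_k)/\|x_k-p_k\|$ lies in the range of $\nabla H(p_k)$. As $\nabla H(w^*)$ has full column rank, a subsequence of $u_k$ converges to a unit vector $u\in N$.

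Sharpness and $0\in\operatorname{ri}\partial\phi(w^*)$ give $\tau u\in\partial\phi(w^*)$ for some $\tau>0$. Sub-continuity gives $z_k\in\partial\phi(p_k)$ with $z_k\to\tau u$. Monotonicity of $\partial\phi$ now yields the contradiction

$$0\le\langle v_k-z_k,u_k\rangle\to-\tau .$$

(b) We may assume that $\epsilon<\min(\bar\epsilon,r_{\mathcal M})$. If $\Delta$ vanished at a point $w$ with $\|w-w^*\|=\epsilon$, then $0\in\partial\phi(w)$, so $w\in\mathcal M$ by (a), contradicting Assumption 2. Being lower semicontinuous, $\Delta$ is therefore at least some $\kappa>0$ on this sphere. By convexity, $\Delta(w)\ge\kappa\|w-w^*\|/\epsilon$ whenever $\|w-w^*\|\ge\epsilon$. Take $K=\epsilon/\kappa$. ∎

## 3. Expected Objective Gap of the Iterates

The second lemma concerns the algorithm, and makes no use of the manifold.

**Lemma 2 (Expected Gap)** *For every $T\ge1$,*

$$\mathbb E\,\Delta(w_{T+1})\le\frac{\gamma D^2+8G^2\gamma^{-1}(1+\ln T)}{\sqrt T}.$$

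**Proof** Set $\beta_0:=\gamma/2$. Then $\beta_{t-1}\ge\gamma\sqrt t/2$ for $t\ge1$, and the increments $\lambda_t:=\beta_t-\beta_{t-1}$ are positive and decreasing. For $t\ge0$, the point $w_{t+1}$ minimizes

$$\Phi_t(w):=\sum_{j=1}^t\langle g_j,w\rangle+t\Psi(w)+\beta_th(w)$$

over $\operatorname{dom}\Psi$. By strong convexity,

$$V_t(u):=\Phi_t(u)-\Phi_t(w_{t+1})\ge\frac{\beta_t}{2}\|u-w_{t+1}\|^2. \tag{3}$$

Taking $u=w_1$ shows that $w_{t+1}$, $\Psi(w_{t+1})$ and $h(w_{t+1})$ are bounded for each $t$, so the expectations below are finite.

Since $\Phi_t-\Phi_{t-1}=\langle g_t,\cdot\rangle+\Psi+\lambda_th$, we have

$$V_{t-1}(u)-V_t(u)=V_{t-1}(w_{t+1})+\langle g_t,w_{t+1}-u\rangle+(\Psi+\lambda_th)(w_{t+1})-(\Psi+\lambda_th)(u).$$

Let $u$ be one of $w^*,w_1,\dots,w_t$, and put $r:=\|w_{t+1}-w_t\|$. Conditioning on $\xi_{[t-1]}$, and then using that $f$ is convex and $G$-Lipschitz, we find

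$$\mathbb E\langle g_t,w_{t+1}-u\rangle\ge\mathbb E\big[\langle\nabla f(w_t),w_t-u\rangle-Gr\big]\ge\mathbb E\big[f(w_{t+1})-f(u)-2Gr\big].$$

By (3), $V_{t-1}(w_{t+1})-2Gr\ge\frac12\beta_{t-1}r^2-2Gr\ge-2G^2/\beta_{t-1}$. Writing $\Delta_t:=\Delta+\lambda_th$, we obtain

$$\mathbb E\big[\Delta_t(w_{t+1})-\Delta_t(u)\big]\le\mathbb E\big[V_{t-1}(u)-V_t(u)\big]+\frac{2G^2}{\beta_{t-1}}. \tag{4}$$

Let $a_t:=\mathbb E\Delta_t(w_{t+1})$, and for $0\le s<T$ let $A_s$ be the average of $a_{s+1},\dots,a_T$. We sum (4) over $s<t\le T$. The $V$ terms telescope, with $V_T\ge0$, and the last terms add up to at most

$$\frac{8G^2}{\gamma}\big(\sqrt T-\sqrt s\big)\le(T-s)B,\qquad B:=\frac{8G^2}{\gamma\sqrt T}.$$

For $s=0$ take $u=w^*$, so that $V_0(u)=\beta_0h(w^*)$ and $\Delta_t(u)=\lambda_th(w^*)$. For $s\ge1$ take $u=w_{s+1}$, so that $V_s(u)=0$ and $\mathbb E\Delta_t(u)\le a_s$. These choices give

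$$A_0\le\frac{\gamma D^2}{\sqrt T}+B,\qquad A_s\le a_s+B\quad(1\le s<T).$$

Hence $A_s-A_{s-1}=(A_s-a_s)/(T-s+1)\le B/(T-s+1)$. Summing over $1\le s<T$, we conclude that

$$\mathbb E\Delta(w_{T+1})\le a_T=A_{T-1}\le A_0+B\ln T.\qquad∎$$

## 4. Identification of the Optimal Manifold

We now combine the two lemmas.

### 4.1 The General Convex Case

**Theorem 3 (Identification at Every Iteration)** *Suppose that Assumptions 1–3 hold and that $\beta_t=\gamma\sqrt t$. There is a constant $C$ such that*

$$\mathbb P(w_j\notin\mathcal M)\le C\,\frac{1+\ln j}{\sqrt j},\qquad j\ge1. \tag{5}$$

*Consequently, for any $\zeta>0$, we have $\mathbb P(w_j\in\mathcal M)\ge1-\zeta j^{-1/4}$ for all sufficiently large $j$. The choice $\zeta=\zeta_1+\zeta_2$ gives (2).*

**Proof** Assumption 3 with $j=1$ gives $\partial h(w_1)=\{0\}$. A convex function has a nonempty bounded subdifferential only in the interior of its domain, so $\operatorname{dom}\Psi$ meets the interior of $\operatorname{dom}h$. The subdifferential of a sum of positive multiples of $\Psi$ and $h$ is then the sum of their subdifferentials (Rockafellar, 1970, Theorems 23.4 and 23.8). Optimality in (1) thus provides $b\in\partial h(w_{t+1})$ with

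$$v:=\nabla f(w_{t+1})-\bar g_t-\frac{\beta_t}{t}b\ \in\ \partial\phi(w_{t+1}).$$

Write $\bar g_t=\frac1t\sum_{j=1}^t\nabla f(w_j)+e_t$. By Assumptions 1 and 3,

$$\|v\|\le L\Big(d_{t+1}+\frac1t\sum_{j=1}^td_j\Big)+\|e_t\|+\frac{\beta_t}{t}\,\eta\,(d_{t+1}+d_1). \tag{6}$$

The vector $e_t$ is the average of the martingale differences $g_j-\nabla f(w_j)$. These are orthogonal, with second moments at most $G^2$, so

$$\mathbb E\|e_t\|^2\le G^2/t. \tag{7}$$

Let $\Lambda:=1+L+\gamma\eta$. If $w_{t+1}\notin\mathcal M$, then Lemma 1(a) and (6) give

$$\bar\epsilon\le d_{t+1}+\|v\|\le\Lambda\Big(d_{t+1}+\frac1t\sum_{j=1}^td_j\Big)+\|e_t\|+\frac{\gamma\eta d_1}{\sqrt t}.$$

Apply Lemma 1(b), with $\epsilon=\bar\epsilon/(4\Lambda)$, to each distance in the parentheses. The terms $\epsilon$ contribute $\bar\epsilon/2$ in total, so on every sample path

$$\frac{\bar\epsilon}{2}\,I_{(w_{t+1}\notin\mathcal M)}\le\Lambda K\Big(\Delta(w_{t+1})+\frac1t\sum_{j=1}^t\Delta(w_j)\Big)+\|e_t\|+\frac{\gamma\eta d_1}{\sqrt t}. \tag{8}$$

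Now take expectations. By Lemma 2 and $\sum_{j\le t}j^{-1/2}\le2\sqrt t$, the first term on the right has mean $O((1+\ln t)/\sqrt t)$. By (7), the second has mean at most $G/\sqrt t$. This proves (5). The remaining claim holds as soon as $C(1+\ln j)\le\zeta j^{1/4}$. ∎

Since $d_1\le\sqrt2D$ and $\Delta(w_1)\le Gd_1$, the constant $C$ depends only on $\gamma,\eta,D,G,L$ and the constants $\bar\epsilon,K$ of Lemma 1.

### 4.2 The Strongly Convex Case

Lee and Wright (2011, Theorem 17) also prove a companion result for strongly convex regularizers, with failure probability at most $(\zeta_1'+\zeta_2')\big((6+\ln j)/j\big)^{1/2}$ for $j\ge9$. The inequalities above give it with a smaller constant and without the square root.

**Theorem 4 (Strongly Convex Regularizers)** *Suppose that Assumptions 1 and 2 hold, that $\Psi$ is strongly convex with modulus $\sigma>0$, and that $\beta_t=0$. For any $\bar\epsilon$ as in Lemma 1(a),*

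$$\mathbb P(w_j\notin\mathcal M)\le\frac{G^2}{\bar\epsilon^{\,2}}\Big(\frac{4+12L^2}{\sigma^2}+3\Big)\frac{6+\ln j}{j},\qquad j\ge4.$$

**Proof** Appendix A contains the proof and the comparison of constants. ∎

## 5. Conclusion

Inequality (8) shows that a late iterate of RDA can miss the optimal manifold only if its objective gap, the average of the earlier gaps, or the averaged noise exceeds a fixed level. All three have small expectation. This proves the theorem of Lee and Wright, with a better rate and with no exceptional indices.

## Appendix A. Proof: Strongly Convex Regularizers

**Proof (Theorem 4)** Now $\Phi_t$ is strongly convex with modulus $\sigma t$, and $\Delta(w_j)\ge\sigma d_j^2/2$. The derivation of (4) applies for $t\ge2$, with $\Delta_t=\Delta$ and with $\sigma(t-1)$ in place of $\beta_{t-1}$. For the first two iterates we have

$$\frac\sigma2d_1^2\le\Delta(w_1)\le Gd_1,$$

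$$\sigma d_2^2\le\Delta(w_2)+V_1(w^*)=f(w_2)-f(w^*)+\langle g_1,w^*-w_2\rangle\le2Gd_2.$$

Thus $\Delta(w_1)\le2G^2/\sigma$ and $\Delta(w_2)+V_1(w^*)\le4G^2/\sigma$. Adding (4) with $u=w^*$ for steps $2,\dots,t$ gives

$$\frac\sigma2\,\mathbb E\Big[t\,d_{t+1}^2+\sum_{j=1}^td_j^2\Big]\le\mathbb E\Big[V_t(w^*)+\sum_{j=1}^{t+1}\Delta(w_j)\Big]\le\frac{2G^2}{\sigma}(4+\ln t). \tag{9}$$

Inequality (6) holds without its last term. With Lemma 1(a) and the Cauchy–Schwarz inequality, it gives

$$\bar\epsilon^{\,2}I_{(w_{t+1}\notin\mathcal M)}\le d_{t+1}^2+\|v\|^2\le(1+3L^2)\Big(d_{t+1}^2+\frac1t\sum_{j=1}^td_j^2\Big)+3\|e_t\|^2.$$

Take expectations, using (7) and (9). The claim follows because $(4+\ln t)/t\le(6+\ln(t+1))/(t+1)$ for $t\ge3$. ∎

The constants of Lee and Wright are

$$\zeta_1'=\frac{9G^2\max(1,L)^2}{\sigma^2\bar\epsilon^{\,2}},\qquad \zeta_2'=\frac{16.2}{\bar\epsilon^{\,2}}\Big[L\mu'+2\sqrt{G(G+4L\mu')}\Big]^2,$$

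where $\mu'=G/\sqrt{2\sigma\min(c,\sigma/2)}$ for a growth constant $c>0$. Since $\mu'\ge G/\sigma$,

$$\zeta_1'+\zeta_2'\ge\frac{G^2}{\bar\epsilon^{\,2}}\Big(\frac{9+16L^2}{\sigma^2}+64\Big).$$

As $(6+\ln j)/j\le1$ for $j\ge9$, Theorem 4 implies their Theorem 17.
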